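# Bias Correction without Slowdown: Optimal Convex Federated Learning over Unknown and Time-Varying Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a parameter server (PS) trains a model with $m$ clients over links that it does not control. We study the model of Xiang et al., in which link $i$ works in round $t$ with an unknown probability $p_i^t\ge c$. We allow these probabilities to depend on the entire past, and we allow the links to be correlated.

For smooth convex clients whose average is strongly convex with condition number $\kappa$, we show that reducing the optimality gap by a factor $\epsilon$ takes
$$\Theta\Big(\frac1c\log\frac m\epsilon+\Big(1+\frac1c\sqrt{\frac{\chi}{m}}\Big)\sqrt\kappa\,\log\frac1\epsilon\Big)$$
rounds, up to absolute constants. Here $\chi\in[1,m]$ measures correlation and equals $1$ for independent links. The lower bound holds even for known and uniform probabilities, so not knowing the $p_i^t$'s costs only a constant factor. With $m\ge c^{-2}$ independent links, failures cost only an additive term over Nesterov's rate on a perfect network.

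The bound is attained by *Federated Postponed Weighting* (FedPW), which chooses its aggregation weights after reading the clients' reports. The key technical fact is that this choice dominates the ideal importance weights, which are never estimated. We also give guarantees for stochastic gradients and for non-convex objectives.

## I. INTRODUCTION

Federated learning (FL) lets a parameter server (PS) fit a model to data that stay with the clients [1]. In a deployed system only some clients can be reached in each round, and the environment decides which. Xiang et al. [2] model this by letting link $i$ be active in round $t$ with an unknown, time-varying probability $p_i^t\ge c$. They show that FedAvg is then biased, and that postponing the broadcast (FedPBC) removes the bias. Their experiments show little slowdown, but their guarantee is $O(1/\sqrt T)$ after $T$ rounds, with a large polynomial dependence on $1/c$. This raises the question of how much speed must be given up to correct the bias.

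Later work has relaxed the requirements of FedPBC. The methods in [3], [4] need no computation from inactive clients and obtain linear speedup in certain regimes. They cover non-convex objectives, at sublinear rates and under bounded dissimilarity. Both papers assume independent links and conjecture that this is only a technical convenience. Wang and Ji [5] estimate the probabilities, which must then be fixed in time. Another approach reuses the last report of each absent client [6], [7], [8]. In this line, Ying et al. [7] obtain linear convergence for fixed unknown probabilities, without acceleration.

The accelerated methods we know of rely on a known sampling law. Under uniform sampling of a fraction $c$ of the clients, Fan et al. [9] need $O(\sqrt\kappa/c)$ rounds to halve the error. Mini-batch Katyusha [10] needs $O(1/c+\sqrt\kappa+\sqrt{\kappa/m}/c)$. Its gradient estimate is unbiased because it divides by the sampling probability, which is unavailable here. To our knowledge, no earlier method attains this rate when the $p_i^t$'s are unknown and time-varying.

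**Contributions.**

- We propose FedPW and bound its round complexity for unknown, history-dependent and correlated links (Theorem 1). No dissimilarity assumption is needed. An active client computes one gradient per round, and an inactive client computes nothing.
- We prove a matching lower bound for all randomized protocols, with any finite number of local steps and messages of any size (Theorem 2). This determines the cost of link failures and the cost of correlation.
- We extend the guarantee to convex and non-convex objectives (Corollary 1), and to stochastic gradients with linear speedup in $m$ (Theorem 3).

Several ingredients are classical. Keeping one lower model per component comes from MISO and dual coordinate ascent [11], [12], and [12] also queries an averaged point. Merging an old and a new cutting plane through a quadratic program comes from bundle methods [13], [14]. Our momentum follows [10], [11], [15]. The new step is to use this quadratic program in place of the unknown importance weights, with a potential function under which the replacement preserves acceleration.

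The lower bound adapts Nesterov's chain [15]. We split it across machines as in [16], hide it by a random rotation as in [17], and weaken its first link as in [18]. The stochastic extension uses ideas from [19], [20].

## II. PROBLEM FORMULATION

A PS and $m\ge2$ clients, starting from a common point $x^0$, seek to solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^mF_i(x).$$
Write $F^\star=\inf F$ and $\Delta_0=F(x^0)-F^\star$.

Let $\mathcal A^t$ be the set of clients with active links in round $t$, and let $X^t\in\{0,1\}^m$ be its indicator vector. Let $\mathcal F^t$ contain everything that happened before round $t$, and put $p_i^t=\mathbb E[X_i^t\mid\mathcal F^t]$. For some $c\in(0,1/2]$ and $\chi\in[1,m]$, we require
$$p_i^t\ge c,\qquad \operatorname{Cov}(X^t\mid\mathcal F^t)\preceq\chi\operatorname{diag}(p_1^t,\dots,p_m^t).\tag{1}$$
Independent links satisfy the second condition with $\chi=1$. Independent clusters of at most $k$ clients, such as those sharing a base station, satisfy it with $\chi=k$. Every law satisfies it with $\chi=m$. We write
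$$B=1+\frac1c\sqrt{\frac\chi m}.$$

A round of a *protocol* has four steps:

1. The PS sends messages to the active clients.
2. Every client, active or not, evaluates $(F_i,\nabla F_i)$ at up to $s$ adaptively chosen points, where $s\ge1$ is finite.
3. The active clients report to the PS.
4. The PS answers the active clients.

Messages and randomization are unrestricted. A protocol has *relative accuracy* $\epsilon$ on a class of problems if the PS's output $\hat x$ satisfies $\mathbb EF(\hat x)-F^\star\le\epsilon\Delta_0$ on every problem in the class, in every dimension.

## III. A CASE STUDY ON THE COST OF WAITING

The PS sees only one bit about each $p_i^t$, so it cannot estimate these numbers in general. A simple way to avoid bias is to repeat each query until every client has answered. The quadratic example of [2] shows that one such wait is unavoidable.

**Proposition 1.** *Let the links be independent with $p_i^t=c$, and let $\epsilon\le1/2$. Any protocol with relative accuracy $\epsilon$ on all objectives $F_i(x)=\frac\mu2(x-\zeta_i)^2$, $\zeta_i\in\mathbb R$, uses at least $\frac1{2c}\ln\frac m{2\epsilon}$ rounds.*

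Waiting at every step of Nesterov's method costs on the order of $c^{-1}\sqrt\kappa\,\log m\,\log(1/\epsilon)$ rounds. The failure rate then multiplies the whole running time. The algorithm below waits for all clients only once.

## IV. ALGORITHM: FedPW

Suppose that each $F_i$ is convex and $L$-smooth and that $F$ is $\mu$-strongly convex. Client $i$ stores one affine function $a_i\le F_i$. We write $a=\frac1m\sum_ia_i$, and the PS stores its slope $g=\nabla a$. The parameters are
$$\theta=\frac c4,\qquad\gamma=\frac1L\min\Big\{\frac1{c^2},\frac m{4\chi}\Big\},\qquad\alpha=\min\Big\{1,\sqrt{\frac{\gamma\mu}2}\Big\},\qquad\rho=\frac{\alpha\theta}3 .$$

**Algorithm 1: one round, with current model $y$ and center $v$**

1. The PS sends $x=(1-\theta)y+\theta(v-\gamma g)$.
2. Each $i\in\mathcal A^t$ forms the tangent $h_i(\cdot)=F_i(x)+\langle\nabla F_i(x),\cdot-x\rangle$ and reports the affine function $b_i=h_i-a_i$.
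3. The PS sets $\hat z=y+(x-y)/c$ and picks weights $\omega\in[0,1]^{\mathcal A^t}$ maximizing
$$\frac1m\sum_{i\in\mathcal A^t}\omega_ib_i(\hat z)-\frac\gamma8\Big\|\frac1m\sum_{i\in\mathcal A^t}\omega_i\nabla b_i\Big\|^2.\tag{2}$$
4. Each $i\in\mathcal A^t$ receives $\omega_i$ and sets $a_i^+=a_i+\omega_ib_i$. The other clients keep $a_i^+=a_i$.
5. The PS sets $g^+=g+\frac1m\sum_{i\in\mathcal A^t}\omega_i\nabla b_i$ and $y^+=(1-\theta)y+\theta(v-\gamma g^+)$.

**Algorithm 2: FedPW, with inputs $x^0,T_0,T_1,T_2$**

1. Wait $T_0$ rounds. In its first active round, each client sets $a_i$ to its tangent at $x^0$ and reports the slope. If some client never reports, output $x^0$.
2. Set $y=w=u=x^0$. Run Algorithm 1 for $T_1$ rounds with $v=x^0$.
3. In each of $T_2$ further rounds, update
$$w^+=(1-\theta)w+\theta y,\qquad u^+=(1-\rho)u+\rho y-\frac{\alpha\theta}\mu g,\tag{3}$$
and then run Algorithm 1 with center $v^+=(1-\alpha)w^++\alpha u^+$.
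4. Output $y$.

Each $a_i^+$ is a convex combination of $a_i$ and $h_i$. Hence $a_i\le F_i$ holds at all times, however often client $i$ is active.

**Implicit importance weighting.** Let
$$z=y+\frac{y^+-y}{c}.$$
This is where the model would be after $1/c$ rounds at its current velocity. Problem (2) makes every active client keep a plane that is as high at $z$ as the better of its two planes.

**Lemma 1 (Domination).** *For every $r\in[0,1]^m$ that vanishes outside $\mathcal A^t$,*
$$a^+(z)\ge a(z)+\frac1m\sum_{i\in\mathcal A^t}r_ib_i(z).$$

The analysis applies this with $r_i=cX_i^t/p_i^t$. These weights have mean $c$ for every client, and the algorithm never needs to know them.

**Remark 1.** A report consists of $d+1$ numbers, and every party stores $O(d)$ numbers between rounds. The PS reads individual reports and solves the box-constrained concave quadratic program (2), which requires no communication. The step sizes use the bounds $c,\chi,L,\mu$, and $\chi=m$ is always valid.

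## V. CONVERGENCE RESULTS

### A. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Convexity).** Each $F_i$ is convex, and $F$ is $\mu$-strongly convex with minimizer $x^\star$. We write $\kappa=L/\mu$.

**Assumption 3 (Stochastic gradients).** $F_i=\mathbb E_\xi\,\ell_i(\cdot;\xi)$, where each $\ell_i(\cdot;\xi)$ is convex and $L$-smooth. Moreover, $\nabla\ell_i(x;\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$. Fresh samples are independent of each other and of the past.

Assumption 3 is used only in Theorem 3, and Assumption 2 is relaxed in Corollary 1. The dissimilarity between clients is unrestricted throughout.

### B. Results

The proofs are in the Appendix. The links always satisfy (1), and the next two lemmas use Assumptions 1 and 2. Let $M=\frac{4-c}{1-c}\in[4,7]$ and
$$G(y,a,v)=M\big(F(y)-a(y)\big)+\langle g,y-v\rangle+\frac\gamma2\|g\|^2 .$$

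**Lemma 2 (One-round contraction).** *For any $\mathcal F^t$-measurable center $v$, Algorithm 1 satisfies*
$$\mathbb E\Big[G(y^+,a^+,v)+\frac{\theta\gamma}2\|g^+\|^2\,\Big|\,\mathcal F^t\Big]\le(1-\theta)\,G(y,a,v).$$

The quantity $G$ can be negative, so we embed it in a larger potential. Let $v=(1-\alpha)w+\alpha u$ and $K=(1-\alpha)\frac{2\theta-\theta^2-\rho}{\theta-\rho}\in[1-\alpha,2]$. Define
$$\Phi=G(y,a,v)+\frac{\theta\gamma}2\|g\|^2+K\big(F(w)-F^\star\big)+\frac\mu2\|u-x^\star\|^2 .$$

**Lemma 3 (Momentum).** *We have $\Phi\ge F(y)-F^\star$. Moreover, the update (3) satisfies*
$$(1-\theta)G(y,a,v^+)+K\big(F(w^+)-F^\star\big)+\frac\mu2\|u^+-x^\star\|^2\le(1-\rho)\Phi .$$

These lemmas give the main result.

**Theorem 1 (Upper bound).** *Suppose Assumptions 1 and 2 hold and $\epsilon\le1/2$. Choose*
$$T_0=\Big\lceil\frac1c\ln\frac{2m}\epsilon\Big\rceil,\qquad T_1=\Big\lceil\frac4c\ln m\Big\rceil,\qquad T_2=\Big\lceil\frac1\rho\ln\frac8\epsilon\Big\rceil .$$
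*Then FedPW has relative accuracy $\epsilon$ for every link process satisfying (1). Its number of rounds is at most an absolute constant times*
$$T^\star=\frac1c\log\frac m\epsilon+B\sqrt\kappa\,\log\frac1\epsilon .$$

**Theorem 2 (Lower bound).** *Let $\kappa\ge8$ and $\epsilon\le10^{-7}$. There is a link law satisfying (1), i.i.d. over rounds and with all $p_i^t=c$, for which the following holds. Every protocol with relative accuracy $\epsilon$ under Assumptions 1 and 2 needs $\Omega(T^\star)$ rounds, even if it knows this law. The constant is absolute, and in particular does not depend on $s$.*

**Remark 2.**

1. **On the price of unknown probabilities.** Probabilities chosen by an adversary who watches the whole run are no harder, up to a constant, than known probabilities equal to $c$. The adversary may even switch on extra links after seeing the draw, because Lemma 1 still applies to the original weights $r$.
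2. **On the role of $c$.** If $m\ge\chi/c^2$, then $T^\star\asymp\frac1c\log\frac m\epsilon+\sqrt\kappa\log\frac1\epsilon$. The second term is the cost on a perfect network.
3. **On correlation.** In the strongly convex setting, independence is unnecessary for convergence, in line with the conjecture of [3], [4]. It does affect speed. For $m,\kappa\ge c^{-2}$, the optimal coefficient of $\log\frac1\epsilon$ grows from $\sqrt\kappa$ at $\chi=1$ to $\sqrt\kappa/c$ at $\chi=m$.
4. **On local computation.** Continuous local updates appeared essential for FedPBC [2, Remark 1]. With exact gradients, neither they nor extra local steps improve the worst-case complexity on our class.
5. **On finite sums.** Suppose one component is drawn per step from an unknown, changing distribution with $p_i^t\ge\frac1{2m}$. Then $\chi=1$, and FedPW uses $O(m\log\frac m\epsilon+\sqrt{m\kappa}\log\frac1\epsilon)$ gradients.

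Standard regularization arguments remove strong convexity.

**Corollary 1.** *Suppose Assumption 1 holds. Repeated calls to FedPW give the following guarantees.*

*(a) Suppose each $F_i$ is convex, $F$ has a minimizer within distance $R$ of $x^0$, and $\epsilon\le LR^2/2$. Then $\mathbb EF(\hat x)-F^\star\le\epsilon$ after*
$$O\Big(\frac{\log m}c\log\frac{LR^2}\epsilon+B\sqrt{\frac{LR^2}\epsilon}\Big)\ \text{rounds}.$$

*(b) Suppose each $F_i+\frac{L_-}2\|\cdot\|^2$ is convex, where $0<L_-\le L$, and $\Delta_0<\infty$. Then $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ after*
$$O\Big(\Big(\frac{\log m}c+B\sqrt{\frac L{L_-}}\Big)\Big(\frac{L_-\Delta_0}\epsilon+\log\frac{2L}{L_-}\Big)\Big)\ \text{rounds}.$$

Every smooth non-convex problem satisfies the curvature condition in (b) with $L_-=L$. When $m\ge\chi/c^2$, the leading term is $\big(\frac{L_-\log m}c+\sqrt{LL_-}\big)\frac{\Delta_0}\epsilon$. Thus only the negative curvature is multiplied by $1/c$.

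**Theorem 3 (Stochastic gradients).** *Suppose Assumptions 1–3 hold and $\epsilon\le\Delta_0/2$. There is a protocol in which each client, in each round, draws at most one sample and evaluates at most one sample loss and its gradient. It achieves $\mathbb EF(\hat x)-F^\star\le\epsilon$ in an expected number of rounds*
$$O\Big(\Big(\frac1c+B\sqrt\kappa\Big)\log(m\kappa)\log\frac{\Delta_0}\epsilon+\frac{\sigma^2}{m\mu\epsilon}\Big).$$

**Remark 3.** The last term has linear speedup and does not involve $c$ or $\chi$. It is the time needed to draw the $\sigma^2/(\mu\epsilon)$ samples that Gaussian mean estimation already requires. Here, as in [2], inactive clients keep sampling. We do not claim that the factor $\log(m\kappa)$ or the bounds of Corollary 1 are optimal.

## REFERENCES

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

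[2] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Towards bias correction of FedAvg over nonuniform and time-varying communications," IEEE CDC, 2023, arXiv:2306.00280. Extended in arXiv:2404.10091.

[3] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," NeurIPS, 2024.

[4] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[5] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," arXiv:2306.03401, 2023.

[6] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," NeurIPS, 2021.

[7] B. Ying, Z. Li, and H. Yang, "Exact and linear convergence for federated learning under arbitrary client participation is attainable," NeurIPS, 2025.

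[8] W. Powell and H. Lyu, "Stochastic optimization with arbitrary recurrent data sampling," ICML, 2024.

[9] Z. Fan, H. Fang, and M. P. Friedlander, "A dual approach for federated learning," arXiv:2201.11183, 2022.

[10] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," JMLR, 2018.

[11] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," NeurIPS, 2015.

[12] S. Shalev-Shwartz and T. Zhang, "Accelerated mini-batch stochastic dual coordinate ascent," NeurIPS, 2013.

[13] K. C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," Mathematical Programming, 1983.

[14] F.-Y. Liao, T. Madden, and Y. Zheng, "An accelerated proximal bundle method for convex optimization," arXiv:2512.04523, 2025.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

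[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points II: First-order methods," Mathematical Programming, 2021.

[19] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford, "Competing with the empirical risk minimizer in a single pass," COLT, 2015.

[20] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch prox," COLT, 2017.

## APPENDIX: PROOFS

We use two standard facts about an $L$-smooth function $f$ [15].

- **(S1)** If $f\ge0$, then $\|\nabla f\|^2\le2Lf$.
- **(S2)** If $f$ is convex, then $f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2$.

### Proof of Proposition 1

Take $x^0=0$ and $\zeta_i=\zeta+R(Z_i-\bar Z)$. Here $\zeta$ is a uniform sign, and the $Z_i$ are independent standard Gaussians with average $\bar Z$. Then $F(x)-F^\star=\frac\mu2(x-\zeta)^2$ and $\Delta_0=\mu/2$. The protocol must therefore have $\mathbb E(\hat x-\zeta)^2\le\epsilon$.

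Condition on a link history in which some client $j$ is never active. The output then depends on the instance only through $(\zeta_i)_{i\ne j}$. Given $\zeta$, this vector is Gaussian with mean $\zeta\mathbf 1$ and nonsingular covariance $R^2(I-\mathbf 1\mathbf 1^\top/m)$. The total variation distance between its two laws tends to $0$ as $R\to\infty$.

Since $\frac12[(x-1)^2+(x+1)^2]\ge1$ for all $x$, the conditional error is at least $1-o(1)$. Using $1-c\ge e^{-2c}$, a protocol with $T$ rounds has
$$\epsilon\ge1-\big(1-(1-c)^T\big)^m\ge1-\exp(-me^{-2cT}).$$
Hence $me^{-2cT}\le-\ln(1-\epsilon)\le2\epsilon$. ∎

### Proof of Lemma 1

Let $\delta=g^+-g$, so that $z=\hat z-\frac\gamma4\delta$. At the maximizer, the derivative of (2) in $\omega_i$ is
$$\frac1m\Big(b_i(\hat z)-\frac\gamma4\langle\nabla b_i,\delta\rangle\Big)=\frac1m b_i(z).$$
So $\omega_i=1$ if $b_i(z)>0$, and $\omega_i=0$ if $b_i(z)<0$. Therefore $\omega_ib_i(z)=\max\{b_i(z),0\}\ge r_ib_i(z)$. Summing over $i\in\mathcal A^t$ proves the claim. ∎

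### Proof of Lemma 2

All expectations are conditional on $\mathcal F^t$. Define $h_i$ and $b_i$ as in Algorithm 1 for every client, and let $h=\frac1m\sum_ih_i$. These functions and the points $x,\hat z$ are $\mathcal F^t$-measurable. Define the nonnegative quantities
$$S_a=F(y)-a(y),\qquad S_h=F(y)-h(y),\qquad S_a^+=F(y^+)-a^+(y^+).$$
With $\delta=g^+-g$ and $q=v-\gamma g^+-y$, we have
$$y^+=(1-c)y+cz=x-\theta\gamma\delta,\qquad z=y+\frac q4=\hat z-\frac\gamma4\delta .$$

*Bounding the sampling noise.* Let $r_i=cX_i^t/p_i^t\in[0,1]$, and define the affine function $e=\frac1m\sum_{i=1}^m(r_i-c)b_i$. By (1), $\mathbb Er_i=c$ and
$$\operatorname{Cov}(r)\preceq\chi\operatorname{diag}(c^2/p_i^t)\preceq\chi cI .$$
Applying (S1) to $F_i-h_i$ and to $F_i-a_i$ at $y$ gives
$$\|\nabla b_i\|^2\le4L\big[(F_i-h_i)(y)+(F_i-a_i)(y)\big].$$
Since $\gamma L\le m/(4\chi)$, it follows that
$$\mathbb E\,e(\hat z)=0,\qquad\frac\gamma2\,\mathbb E\|\nabla e\|^2\le\frac{\gamma\chi c}{2m^2}\sum_i\|\nabla b_i\|^2\le\frac c2(S_a+S_h).\tag{4}$$

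*Bounding $S_a^+$.* Smoothness and $\gamma L\le c^{-2}$ give
$$F(y^+)\le h(y^+)+\frac L2\theta^2\gamma^2\|\delta\|^2\le(1-c)h(y)+c\,h(z)+\frac\gamma{32}\|\delta\|^2 .$$
Lemma 1 says that $c\,h(z)\le a^+(z)-(1-c)a(z)-e(z)$. We also have
$$a^+(z)=a^+(y^+)+\frac{1-c}4\langle g^+,q\rangle,\qquad a(z)=a(y)+\frac14\langle g,q\rangle .$$
By Young's inequality,
$$-e(z)=-e(\hat z)+\frac\gamma4\langle\nabla e,\delta\rangle\le-e(\hat z)+\frac\gamma2\|\nabla e\|^2+\frac\gamma{32}\|\delta\|^2 .$$
Combining these relations gives, for every outcome of the links,
$$S_a^+\le(1-c)(S_a-S_h)+\frac{1-c}4\langle\delta,q\rangle-e(\hat z)+\frac\gamma2\|\nabla e\|^2+\frac\gamma{16}\|\delta\|^2.\tag{5}$$

*The remaining terms of $G$.* Let $Q=\langle g,y-v\rangle+\frac\gamma2\|g\|^2$, and define $Q^+$ in the same way from $g^+$ and $y^+$. Since $y-v=-q-\gamma g^+$ and $y^+-v=-(1-\theta)q-\gamma g^+$,
$$Q=-\langle g,q\rangle+\frac\gamma2\|\delta\|^2-\frac\gamma2\|g^+\|^2,\qquad Q^+=-(1-\theta)\langle g^+,q\rangle-\frac\gamma2\|g^+\|^2 .$$
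Consequently,
$$Q^++\frac{\theta\gamma}2\|g^+\|^2=(1-\theta)\Big[Q-\langle\delta,q\rangle-\frac\gamma2\|\delta\|^2\Big].\tag{6}$$

*Combining the bounds.* Add $M$ times (5) to (6). The terms in $\langle\delta,q\rangle$ cancel, because $M(1-c)/4=1-\theta$. The coefficient of $\|\delta\|^2$ is nonpositive, because $M/16\le7/16\le(1-\theta)/2$. By (4), the expectation in the lemma is at most
$$(1-\theta)Q+M\Big[\Big(1-\frac c2\Big)S_a-\Big(1-\frac{3c}2\Big)S_h\Big]\le(1-\theta)(Q+MS_a).\qquad∎$$

### Proof of Lemma 3

Translate so that $x^\star=0$ and $F^\star=0$. Let $S_a=F(y)-a(y)$. Since $a\le F$, every point $x'$ satisfies
$$\langle g,x'-y\rangle+F(y)-F(x')\le S_a.\tag{7}$$
Apply (7) at $w$ and at $0$ to get
$$\langle g,y-v\rangle\ge F(y)-S_a-(1-\alpha)F(w)-\alpha\langle g,u\rangle .$$
Since $\alpha^2\le\gamma\mu$, we have $\alpha\langle g,u\rangle\le\frac\gamma2\|g\|^2+\frac\mu2\|u\|^2$. Together with $M\ge1$ and $K\ge1-\alpha$, this proves $\Phi\ge F(y)$.

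For the second claim, let $\tilde u=(1-\rho)u+\rho y$ and
$$k=K(\theta-\rho)=(1-\alpha)(2\theta-\theta^2-\rho).$$
Substituting (3) gives the identity
$$(1-\theta)(y-v^+)-(1-\rho)(y-v)=k(w-y)+\alpha\theta(\tilde u-y)+(1-\theta)\frac{\alpha^2\theta}\mu g .$$
Convexity and $\frac\mu2\|y\|^2\le F(y)$ give
$$KF(w^+)\le(1-\rho)KF(w)+k\big(F(y)-F(w)\big)+K\rho F(y),$$
$$\frac\mu2\|u^+\|^2\le(1-\rho)\frac\mu2\|u\|^2+\rho F(y)-\alpha\theta\langle g,\tilde u\rangle+\frac{\alpha^2\theta^2}{2\mu}\|g\|^2 .$$
Hence the left side of the claim, minus the right side, is at most
$$\begin{aligned}&-M(\theta-\rho)S_a+k\big[\langle g,w-y\rangle+F(y)-F(w)\big]\\&\quad+\big[(K+1)\rho F(y)-\alpha\theta\langle g,y\rangle\big]+\Big[\frac{\alpha^2\theta}\mu-\frac\gamma2(2\theta-\rho-\rho\theta)\Big]\|g\|^2 .\end{aligned}$$

The first bracket is at most $S_a$ by (7). The second is at most $\alpha\theta S_a$, by (7) and $(K+1)\rho\le\alpha\theta$. The third is nonpositive, because $\alpha^2\le\gamma\mu/2$ and $\rho(1+\theta)\le\theta$. Finally, $k+\alpha\theta\le2\theta\le M(\theta-\rho)$, so the total is nonpositive. ∎

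### Proof of Theorem 1

By (1), step 1 of Algorithm 2 fails with probability at most $m(1-c)^{T_0}\le\epsilon/2$. In that case the error is $\Delta_0$. Condition on success from now on.

At the start of step 2 we have $a(y)=F(y)$ and $y=v$. By (S1),
$$G+\frac{\theta\gamma}2\|g\|^2\le\gamma\|\nabla F(x^0)\|^2\le2\gamma L\Delta_0\le m\Delta_0 .$$
By Lemma 2, the expectation of this quantity after step 2 is at most $(1-\theta)^{T_1}m\Delta_0\le\Delta_0$. At that time $w=u=x^0$, so $\mathbb E\Phi\le4\Delta_0$.

In each round of step 3, apply Lemma 2 with center $v^+$ and then Lemma 3. This gives $\mathbb E[\Phi^+\mid\mathcal F^t]\le(1-\rho)\Phi$. The output therefore satisfies
$$\mathbb EF(y)-F^\star\le4(1-\rho)^{T_2}\Delta_0\le\epsilon\Delta_0/2 .$$
Adding the failure case proves the accuracy claim. The round count follows from
$$\frac1\rho=12\max\Big\{\frac1c,\ \sqrt{2\kappa},\ \frac1c\sqrt{\frac{8\chi\kappa}m}\Big\}.\qquad∎$$

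### Proof of Theorem 2

Consider a protocol with $T$ rounds and $x^0=0$.

*The instance.* Form two disjoint teams of $k\le m/2$ clients each. Let $\beta=k\kappa/(8m)$, and let $q\in(0,1)$ solve $\beta(1-q)^2=q$. Fix an integer $N>T$ and a small $\nu>0$. Draw a uniformly random orthonormal system $U_1,\dots,U_N$ in $\mathbb R^d$, independently of the links and of the protocol's randomness.

Put $\tau_0=1+q$, $\tau_{N+1}=0$, and $\tau_j(x)=\langle U_j,x\rangle$ for $1\le j\le N$. Let $\varrho(x)=\sqrt{1+\|x\|^2}$. For $1\le j\le N+1$, define
$$\psi_j=\tau_{j-1}-\tau_j-\nu\varrho,\qquad\phi_j=\pi_j[\psi_j]_+^2,$$
where $\pi_1=\pi_{N+1}=1-q$ and all other $\pi_j$ equal $1$.

The first team owns the odd indices $j$, the second owns the even ones, and the remaining clients own none. Set
$$F_i(x)=\mu\|x\|^2+\frac L8\sum_{j\text{ owned by }i}\phi_j(x),\qquad\text{so that}\qquad F(x)=\mu\Big(\|x\|^2+\beta\sum_j\phi_j(x)\Big).$$

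Each $[\psi_j]_+^2$ has a locally Lipschitz gradient. Almost everywhere, its Hessian is
$$2\cdot\mathbf 1_{\{\psi_j>0\}}\nabla\psi_j\nabla\psi_j^\top-2\nu[\psi_j]_+\nabla^2\varrho .$$
We have $\|\nabla\varrho\|\le1$, $0\preceq\nabla^2\varrho\preceq I/\varrho$, and $\psi_j\le3\varrho$. For indices of one parity, the vectors $\nabla(\tau_{j-1}-\tau_j)$ are orthogonal and have squared norm at most $2$. So the eigenvalues of $\nabla^2F_i$ lie within $O(N\nu L)$ of $[2\mu,\,2\mu+L/2]$. Since $\kappa\ge8$, Assumptions 1 and 2 hold for small $\nu$, uniformly in $d$.

Let $\bar x=\sum_{j=1}^Nq^jU_j$. At this point $\pi_j(\tau_{j-1}-\tau_j)=(1-q)q^{j-1}$ for every $j$. For $\nu=0$, the derivative of $F$ at $\bar x$ along $U_j$ is therefore
$$2\mu\big[q^j-\beta(1-q)^2q^{j-1}\big]=0,$$
so $\bar x$ is the minimizer. By strong convexity, $\|x^\star-\bar x\|\to0$ as $\nu\to0$, uniformly in $d$ and $U$. Also,
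$$\Delta_0\le F(0)\le\mu\beta(1-q)(1+q)^2=\frac{\mu q(1+q)^2}{1-q}.\tag{8}$$

*Bounding the flow of information.* Let $J_t$ count the rounds before $t$ in which some member of either team is active. Let $J$ be this count over all $T$ rounds. Condition on the links and on the protocol's randomness. Consider a simulated run in which the queries of round $t$ are answered with all terms $\phi_j$, $j>J_t+1$, deleted.

In the simulated run, the following holds in round $t$ until the reports are sent:

- The team that owns index $J_t+1$ depends on $U$ only through $U_1,\dots,U_{J_t+1}$.
- Every other party depends on $U$ only through $U_1,\dots,U_{J_t}$.

This follows by induction. The other team's undeleted terms have indices at most $J_t$, so local queries preserve both statements. If a team member reports, then $J_{t+1}=J_t+1$ and every party depends on at most $U_1,\dots,U_{J_{t+1}}$. If none reports, no information leaves the teams. In particular, the output depends only on $U_1,\dots,U_J$.

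By parity, a client's deleted terms involve only vectors $U_j$ outside its list above. Given that list, such a vector is uniform on the unit sphere of a subspace of dimension at least $d-N$. For a query $x$ of that client, Markov's inequality gives
$$\mathbb P\big(|\langle U_j,x\rangle|>\nu\|x\|/2\big)\le\frac4{\nu^2(d-N)} .$$
The same bound holds for the output $\hat x$ and each $j>J$.

There are at most $N(msT+1)$ such events. With probability tending to $1$ as $d\to\infty$, none occurs. Every deleted term then vanishes near the corresponding query, so the real run equals the simulated run.

*Bounding the error.* On this event, as $\nu\to0$,
$$\|\hat x-\bar x\|^2\ge\sum_{J<j\le N}q^{2j}-o(1).$$
Indeed, if $\|\hat x\|\le2\|\bar x\|$, then $|\tau_j(\hat x)|\le\nu\|\bar x\|$ for all $j>J$. Otherwise $\|\hat x-\bar x\|\ge\|\bar x\|$.

Now use $F(\hat x)-F^\star\ge\frac\mu2\|\hat x-x^\star\|^2$ and (8). Let $d\to\infty$, then $\nu\to0$, then $N\to\infty$. With Jensen's inequality we obtain
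$$\epsilon\ge\frac{\mathbb E\,q^{2J+1}}{2(1+q)^3}\ge\frac1{16}\,q^{2\mathbb EJ+1}.$$
Since $\ln(1/q)\le(1-q)/\sqrt q=\beta^{-1/2}$, this gives $2\mathbb EJ+1\ge\sqrt\beta\ln\frac1{16\epsilon}$. For $\beta\ge1/24$ and $\epsilon\le10^{-7}$, it follows that
$$\mathbb EJ\ge\frac{\sqrt\beta}4\ln\frac1\epsilon.\tag{9}$$

*Choosing the links.* It suffices to match the largest of the three terms of $T^\star$. In each case all $p_i^t$ equal $c$.

1. Proposition 1 gives $T=\Omega(\frac1c\log\frac m\epsilon)$.
2. Take independent links and $k=\lfloor m/2\rfloor$. Then $\beta\ge\kappa/24$ and $J\le T$. So (9) gives $T=\Omega(\sqrt\kappa\log\frac1\epsilon)$.
3. The term $\frac1c\sqrt{\chi\kappa/m}\log\frac1\epsilon$ is covered by case 1 unless $\chi\kappa\ge m$. In that case take $k=\min\{\lfloor\chi\rfloor,\lfloor m/2\rfloor\}\ge\chi/3$, so that $\beta\ge\chi\kappa/(24m)\ge1/24$. Let each team share one link, and let distinct links be independent. Then (1) holds and $\mathbb EJ\le2cT$, so (9) gives the required bound. ∎

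### Proof of Corollary 1

(a) For $0\le j\le\lceil\log_2(LR^2/\epsilon)\rceil$, let $\mu_j=2^{-j}L$ and $P_j=F+\frac{\mu_j}2\|\cdot-x^0\|^2$. Obtain $x^{j+1}$ by running FedPW on $P_j$ from $x^j$ with relative accuracy $1/4$.

Put $e_j=\mathbb EP_j(x^{j+1})-F^\star$ and $e_{-1}=\Delta_0\le LR^2/2$. The functions $P_j$ decrease with $j$, and $\min P_j\le F^\star+\mu_jR^2/2$. Hence
$$e_j\le\tfrac14e_{j-1}+\tfrac38\mu_jR^2 .$$
By induction $e_j\le\mu_jR^2$, which is at most $\epsilon$ at the last stage. Stage $j$ takes $O(c^{-1}\log m+B\,2^{j/2})$ rounds. Summing over $j$ proves (a).

(b) Let $P_j=F+L_-\|\cdot-x^j\|^2$. Its components are $L_-$-strongly convex and $3L$-smooth. Let $\Gamma_j=F(x^j)-\min P_j$. Obtain $x^{j+1}$ by running FedPW on $P_j$ from $x^j$ with relative accuracy $1/2$. Then $\mathbb EF(x^{j+1})\le\mathbb EF(x^j)-\frac12\mathbb E\Gamma_j$, so $\sum_{j<J}\mathbb E\Gamma_j\le2\Delta_0$.

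Pick $j<J$ uniformly at random. Obtain $\hat x$ by solving $P_j$ again from $x^j$, now with relative accuracy $L_-/(2L)$. Conditionally on the past, (S1) and strong convexity give
$$\mathbb E\|\nabla P_j(\hat x)\|^2\le3L_-\Gamma_j,\qquad\mathbb E\|\hat x-x^j\|^2\le6\Gamma_j/L_- .$$
Since $\nabla F(\hat x)=\nabla P_j(\hat x)-2L_-(\hat x-x^j)$, we get
$$\mathbb E\|\nabla F(\hat x)\|^2\le54L_-\,\mathbb E\Gamma_j\le108L_-\Delta_0/J .$$
Take $J=\lceil108L_-\Delta_0/\epsilon\rceil$ and count rounds by Theorem 1. ∎

### Proof of Theorem 3

Set
$$\lambda=\max\Big\{4\mu,\ c^2L,\ \frac{20\chi L}m\Big\},\qquad\eta=\sqrt{\frac\mu\lambda}\le\frac12,\qquad\kappa'=1+\frac L\lambda,\qquad\epsilon'=\frac{\eta^2}{288\,\kappa'^2}.$$
The protocol runs in stages. It maintains a pair $(w,u)$, initially $(x^0,x^0)$, which is separate from the internal variables of FedPW. It outputs the last $w$. Define
$$\Psi(w,u)=F(w)-F^\star+\frac\mu2\|u-x^\star\|^2 .$$

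*One stage with batch size $n$.* Let $\tilde u=(1-\frac\eta2)u+\frac\eta2w$ and $v=(1-\eta)w+\eta\tilde u$. The PS sends $(w,v)$ until every client has received it.

During the next $n+1$ rounds, client $i$ averages $n$ sample gradients at $w$ into $\hat g_i$ and draws one more sample $\xi_i$. It defines
$$D_i(x)=\ell_i(x;\xi_i)-\ell_i(w;\xi_i)-\langle\nabla\ell_i(w;\xi_i),x-w\rangle .$$
FedPW is then run from $w$, with relative accuracy $\epsilon'$, on the components $D_i+\langle\hat g_i,\cdot\rangle+\frac\lambda2\|\cdot-v\|^2$. Its output is $w^+$, and we set $u^+=\tilde u+(w^+-v)/\eta$.

Below, expectations are conditional on the start of the stage. Write $\Psi=\Psi(w,u)$, $\Sigma=\sigma^2/(\lambda mn)$ and $\hat g=\frac1m\sum_i\hat g_i$. Define
$$\hat F(x)=F(w)+\langle\hat g,x-w\rangle+\frac1m\sum_iD_i(x),$$
so that $\mathbb E\hat F(x)=F(x)$ for fixed $x$. Let $\hat y$ minimize $\hat F+\frac\lambda2\|\cdot-v\|^2$, and let $\hat u=\tilde u+(\hat y-v)/\eta$. Put $\beta_i=\|\nabla D_i(\hat y)\|$ and $V=\frac1m\sum_i\beta_i^2$.

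*The exact step.* We have $\hat y=(1-\eta)w+\eta\hat u$ and $\nabla\hat F(\hat y)=\lambda\eta(\tilde u-\hat u)$. Apply (S2) to each $D_i$ between $\hat y$ and $w$, with weight $1-\eta\ge\frac12$. Apply convexity between $\hat y$ and $x^\star$, with weight $\eta$. This gives
$$\hat F(\hat y)\le(1-\eta)F(w)+\eta\hat F(x^\star)+\mu\langle\tilde u-\hat u,\hat u-x^\star\rangle-\frac V{4L}.$$
The inner product is at most $\frac12\|\tilde u-x^\star\|^2-\frac12\|\hat u-x^\star\|^2$. By strong convexity,
$$\frac\mu2\|\tilde u-x^\star\|^2\le\Big(1-\frac\eta2\Big)\frac\mu2\|u-x^\star\|^2+\frac\eta2\big(F(w)-F^\star\big).$$
Therefore
$$\mathbb E\Psi(\hat y,\hat u)\le\Big(1-\frac\eta2\Big)\Psi-\frac{\mathbb EV}{4L}+\mathbb E\big[F(\hat y)-\hat F(\hat y)\big].\tag{10}$$

*Bounding the sampling error.* Let $\bar D_i(x)=\mathbb ED_i(x)$. Then
$$F(\hat y)-\hat F(\hat y)=\langle\nabla F(w)-\hat g,\hat y-w\rangle+\frac1m\sum_i\big[\bar D_i(\hat y)-D_i(\hat y)\big].$$
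Replacing $\hat g$ by $\nabla F(w)$ makes the minimizer independent of $\hat g$ and moves it by at most $\|\hat g-\nabla F(w)\|/\lambda$. So the first term has expectation at most $\Sigma$.

For the second term, let $y_i$ be the minimizer with $D_i$ deleted. It is independent of $\xi_i$, so $\mathbb E\bar D_i(y_i)=\mathbb ED_i(y_i)$. Strong convexity gives $\|\hat y-y_i\|\le\beta_i/(\lambda m)$. Since $L\le\lambda m$, we get $\|\nabla D_i(y_i)\|\le2\beta_i$. Jensen's inequality then gives $\mathbb E\|\nabla\bar D_i(y_i)\|^2\le4\mathbb E\beta_i^2$.

By convexity of $D_i$, smoothness of $\bar D_i$ and Cauchy–Schwarz,
$$\mathbb E\big[D_i(y_i)-D_i(\hat y)\big]\le\frac{2\,\mathbb E\beta_i^2}{\lambda m},\qquad\mathbb E\big[\bar D_i(\hat y)-\bar D_i(y_i)\big]\le\frac{5\,\mathbb E\beta_i^2}{2\lambda m}.$$
So the second term has expectation at most $5\,\mathbb EV/(\lambda m)\le\mathbb EV/(4L)$. By (10),
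$$\mathbb E\Psi(\hat y,\hat u)\le(1-\eta/2)\Psi+\Sigma .$$

*Bounding the solver error.* The map $y\mapsto\Psi(y,\tilde u+(y-v)/\eta)$ is nonnegative and $\lambda\kappa'$-smooth. By (S1), its square root is $\sqrt{\lambda\kappa'/2}$-Lipschitz. Young's inequality yields
$$\Psi(w^+,u^+)\le\Big(1+\frac\eta8\Big)\Psi(\hat y,\hat u)+\frac{9\kappa'}\eta\cdot\frac\lambda2\|w^+-\hat y\|^2 .$$
Apply Theorem 1 conditionally on the samples. Using $\|\nabla F(w)\|^2\le2L\Psi$ and $\lambda\|w-v\|^2\le\mu\|w-u\|^2\le4\Psi$, we get
$$\frac\lambda2\,\mathbb E\|w^+-\hat y\|^2\le\epsilon'\,\frac{\mathbb E\|\hat g+\lambda(w-v)\|^2}{2\lambda}\le\epsilon'\Big(4\kappa'\Psi+\frac\Sigma2\Big).$$
With our choice of $\epsilon'$, the last three displays give
$$\mathbb E\Psi(w^+,u^+)\le(1-\eta/4)\Psi+2\Sigma.\tag{11}$$

*Counting rounds.* Run $J=\lceil\frac4\eta\ln\frac{4\Delta_0}\epsilon\rceil$ stages. In the stage that is followed by $j$ more stages, use
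$$n=1+\Big\lfloor\frac{32\sigma^2}{\eta\lambda m\epsilon}\Big(1-\frac\eta8\Big)^j\Big\rfloor .$$
Initially $\Psi\le2\Delta_0$, and $1-\eta/4\le(1-\eta/8)^2$. Unrolling (11), the final expected error is at most
$$\frac\epsilon2+\frac{\eta\epsilon}{16}\sum_{j\ge0}\Big(1-\frac\eta8\Big)^j=\epsilon .$$

Sampling takes at most $2J+256\sigma^2/(m\mu\epsilon)$ rounds in total. By (1), reaching all clients takes $O(c^{-1}\log m)$ expected rounds per stage.

Since $\kappa'\le2/c^2$ and $\chi\kappa'/m\le2$, we have $B\sqrt{\kappa'}=O(1/c)$. Also $\log(1/\epsilon')=O(\log2\kappa)$. So each call to FedPW takes $O(c^{-1}\log(m\kappa))$ rounds. Finally, $\frac1{c\eta}=O(\frac1c+B\sqrt\kappa)$, which gives the stated bound. ∎
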